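\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbb{I}}
\def\sign{\mathrm{sign}}
\def\Var{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Exact Value of Each Round of Adaptivity\\ in Adversarial Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A requester who buys labels from anonymous workers can assign tasks adaptively, and send the ambiguous ones back to the crowd. When all workers follow the generalized Dawid-Skene model, Khetan and Oh determined, up to constants, how much budget this saves. When some workers collude, budget is no longer the only obstacle. A small lie cannot be detected from one worker's batch of answers, and the error has a floor that further spending does not lower. We ask where this floor lies and how far adaptivity moves it.

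We compute the floor exactly, for every prior on the tasks, every fraction of reliable workers and every number of rounds, in the limit of weak workers and large batches. It is the value of a problem about a single task: in each round the adversary shows a distorted copy of the task's parameter, whose mean squared error, \emph{conditioned on the earlier copies}, is at most an explicit constant. One scheme, which does not know the prior and uses a bounded number of trusted answers, attains this value. No scheme beats it unless its budget per task is exponential in the batch size. The formula gives the sharp gain of adaptivity, and shows that every round counts. For the uniform prior, the floor decays with the normalized batch size with exponents $1/3,\,3/7,\,8/17,\,20/41,\ldots$ in one, two, three, four, $\ldots$ rounds. We also show, without asymptotics, that the fully adaptive floor can be reached up to a constant factor at the budget scaling of Khetan and Oh.
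\end{abstract}

\section{Introduction}

On a crowdsourcing platform, a requester meets each worker once. She hands over a batch of tasks, pays for the answers, and can check almost none of them. Her remedy is redundancy: several workers answer each task, and she aggregates what they say. Since some tasks are much more ambiguous than others, it is natural to work in rounds and let the answers so far decide what is asked next.

Khetan and Oh \cite{KO} explained why this helps. In their model, the budget that an adaptive scheme needs is governed by a harmonic mean $\lambda$ of the task difficulties, while that of a non-adaptive scheme is governed by the worst difficulty $\lambda_{\min}$. The gain is of order $\lambda/\lambda_{\min}$. It is a saving in money only, since a non-adaptive scheme reaches any accuracy if it is paid for.

That conclusion needs every worker to follow the model. On an open platform, many accounts may be run by one party, and may imitate honest workers who see a slightly different world. If the two worlds are close on each batch, hiring more workers does not tell them apart. The requester's only defense is then the composition of the batches. She must put the suspicious tasks together, so that a lie about all of them becomes visible, and to do so she must first find them. Adaptivity thus buys accuracy that budget cannot. This paper determines exactly how much, round by round.

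\subsection{Model and problem formulation}

\noindent{\bf Task assignment and inference.}
There are $m$ binary tasks. At step $j$ the requester gives a batch $T_j\subseteq[m]$ with $|T_j|\le r$ to a new worker, and receives answers $A_{ij}\in\{\pm1\}$ for $i\in T_j$. The budget is $\Gamma=\sum_j|T_j|$. In an \emph{$R$-round scheme}, the steps form at most $R$ consecutive rounds with public starting times. All batches of a round are chosen, possibly at random, when the round starts. Thus $R=1$ is the non-adaptive scenario. We write $R=\infty$ for the fully adaptive scenario, in which each step is a round. In the end the requester outputs labels $\hat t_i$.

\medskip\noindent{\bf Worker responses.}
Sincere answers follow the generalized Dawid-Skene model \cite{ZLPMS,KO}. Task $i$ has a parameter $\theta_i\in[-1,1]$, and worker $j$ has a reliability $b_j\in[-1,1]$; these are $2q_i-1$ and $2p_j-1$ in \cite{KO}. They are drawn independently from priors $G$ and $F$, with $G(\{0\})=0$. Given the parameters, the sincere answers $A^0_{ij}\in\{\pm1\}$ are independent with mean $\theta_ib_j$. The true label is $t_i=\sign(\theta_i)$. We write
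\[
\lambda_i=\theta_i^2,\qquad \lambda=\big(\E[1/\lambda_i]\big)^{-1},\qquad \lambda_{\min}=\operatorname{ess\,inf}\lambda_i .
\]

\medskip\noindent{\bf The adversary.}
After seeing $b_j$ and the sincere answers of worker $j$, an adversary either passes them on ($h_j=1$) or substitutes answers of its choice ($h_j=0$). It knows $\theta$, the scheme, and all that has happened. It does not see a batch before that batch is issued, nor the requester's unused coins. Let $\mathcal H_j$ consist of $\theta$, the past, the adversary's state and $T_j$. For $\alpha\in(0,1)$ and $\beta>0$, a crowd, meaning a prior $F$ together with an adversary, is \emph{$(\alpha,\beta)$-reliable} if, almost surely at each step,
\begin{equation}\label{eq:rel}
\P\big[\,h_j=1\text{ and }b_j\ge\beta \;\big|\;\mathcal H_j\big]\;\ge\;\alpha .
\end{equation}
Nothing is assumed about the other workers, who may be a large majority.

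\medskip\noindent{\bf Trusted answers.}
If $\alpha\le1/2$, the adversary can make each reply an equal mixture of the sincere laws under $\theta$ and $-\theta$. Some outside information is therefore needed. As in \cite{SVC}, the requester may obtain a few \emph{trusted answers}. A trusted answer on task $i$ is an independent $\pm1$ variable with mean $\theta_i$. She may ask for them between rounds and after the last round, and may repeat a task.

\medskip\noindent{\bf Performance measure.}
The error is $P_{\rm error}=\frac1m\sum_i\P[\hat t_i\ne t_i]$. Fix $G$, $\alpha$ and a number $z>0$, and set $\beta=\sqrt{z/r}$. Fix sequences $\ell_r$ and $g_m$ such that
\begin{equation}\label{eq:scaling}
\ell_r/r\to\infty,\qquad \log\ell_r=o(r),\qquad g_m\to\infty,\qquad g_m=o(m).
\end{equation}
Define the minimax error
\[
\mathcal E_R(m,r)\;=\;\inf_{\text{schemes}}\;\;\sup_{(\alpha,\beta)\text{-reliable crowds}}P_{\rm error}.
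\]
The infimum is over $R$-round schemes with batches of size at most $r$, budget at most $\ell_rm$, and at most $g_m$ trusted answers. We let $m\to\infty$ and then $r\to\infty$.

The normalized batch size $z=r\beta^2$ is the signal-to-noise ratio of one batch. The first condition in \eqref{eq:scaling} says that $\ell_r\beta^2\to\infty$, which is what a sincere crowd of reliability $\beta$ needs for its error to vanish.

\subsection{Related work}

In the model of Dawid and Skene \cite{DS}, all tasks are equally difficult, and Karger, Oh and Shah \cite{KOS} showed that adaptivity saves at most a constant factor in the minimax budget. Khetan and Oh \cite{KO} allowed heterogeneous tasks. They obtained the budget $\Theta\big(\frac{m}{\lambda\sigma^2}\log\frac1\varepsilon\big)$ for error $\varepsilon$, where $\sigma^2=\E b_j^2$, and the same expression with $\lambda_{\min}$ for non-adaptive schemes. Their upper bound is asymptotic and uses an oracle for one parameter. Sequential tests for crowd labeling are studied in \cite{LCCLY}, and a weak-worker limit like ours in \cite{SZ}. These analyses do not allow collusion.

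The closest work on adversaries is by Steinhardt, Valiant and Charikar \cite{SVC}. They find the best-rated items against a dishonest majority, non-adaptively, with a workload per person that does not grow with $m$. They ask whether adaptivity can reduce the workload. We answer the corresponding question for labeling. Their use of a few trusted answers became the semi-verified model of \cite{CSV}. Meister and Valiant \cite{MV} handle much smaller batches with about $m^r$ workers. Other robust formulations appear in \cite{MO,HR}, and Qiao and Valiant \cite{QV} showed that batches of $r$ samples reduce the effect of corruption by a factor $\sqrt r$. We know of no earlier exact value for the minimax labeling error against colluding workers with bounded batches, even for $R=1$, and no result on its dependence on $R$. Limited rounds of adaptivity have been studied without adversaries for bandit problems \cite{PRCS,AAAK}.

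We borrow several tools. The inner-loop combines exponential weights \cite{CL} with the pinning lemma of \cite{Mon,RT}. That laws close in total variation can be confused by contamination is classical \cite{Huber}. Our single-task problem is a constrained splitting of posteriors, in the tradition of \cite{AM,KG}. For $R=1$ it is a transport problem, like those that describe adversarial risk in classification \cite{BCM,PJ}.

\subsection{Contributions}

Let $Q$ be the tail function of the standard Gaussian distribution, and put
\begin{equation}\label{eq:D}
\tau=Q^{-1}(\alpha/2),\qquad D\;=\;\frac{4\tau^2}{z}\;=\;\frac{4\,Q^{-1}(\alpha/2)^2}{r\beta^2}.
\end{equation}
Consider one task $\theta\sim G$. For a random element $W$, let $e(W)=\inf_f\P[f(W)\ne\sign(\theta)]$ be the Bayes error given $W$. A \emph{$D$-chain} is a sequence $S_1,\ldots,S_R$ of $[-1,1]$-valued random variables, jointly distributed with $\theta$, such that
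\begin{equation}\label{eq:chain}
\E\big[(\theta-S_a)^2\,\big|\,S_1,\ldots,S_{a-1}\big]\;\le\;D\qquad\text{for }a=1,\ldots,R.
\end{equation}
Define
\begin{align*}
V_R(G,D)&=\sup\big\{e(S_1,\ldots,S_R)\;:\;S_1,\ldots,S_R\text{ is a $D$-chain}\big\},\\
V_\infty(G,D)&=\sup\big\{e(S)\;:\;S\in[-1,1],\ \E[(\theta-S)^2\mid S]\le D\big\}.
\end{align*}
Our main result is the following.

\begin{theorem}\label{thm:main}
For every prior $G$, every $\alpha\in(0,1)$ and $z>0$, and every $R\in\{1,2,\ldots,\infty\}$,
\[
\lim_{r\to\infty}\liminf_{m\to\infty}\mathcal E_R(m,r)\;=\;\lim_{r\to\infty}\limsup_{m\to\infty}\mathcal E_R(m,r)\;=\;V_R(G,D).
\]
\end{theorem}

The crowd and the batch size enter only through $D$, and the budget does not enter at all. Against a non-adaptive scheme, the adversary must respect the distortion $D$ on average over the tasks. Against a fully adaptive scheme, it must respect it separately on each group of tasks that look alike.

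We then evaluate the formula. For symmetric priors with $\lambda_{\min}>0$, as $D\to0$,
\[
V_1\sim\frac{D}{2\lambda_{\min}},\qquad\qquad V_\infty\sim D\;\E\Big[\frac1{(\sqrt{\lambda_i}+\sqrt{\lambda_{\min}})^2}\Big].
\]
For priors such as the uniform one, where $\lambda=0$ and the rates of \cite{KO} give no information, we find the exponent of $V_R$ for every $R$. Finally, we give a non-asymptotic scheme that keeps the budget scaling of \cite{KO} in the presence of the adversary.

\subsection{Outline and notations}

Section \ref{sec:main} states the two halves of Theorem \ref{thm:main}. Section \ref{sec:inner} describes the inner-loop and solves the non-adaptive case. Section \ref{sec:gain} evaluates the gain of adaptivity, and Section \ref{sec:budget} treats the budget. Proofs are in Section \ref{sec:proofs}, and open questions in Section \ref{sec:disc}. For a list of indices $T$, the vector $x_T$ lists the corresponding entries of $x$. The norm $\|\cdot\|$ is Euclidean, and $S_{<a}=(S_1,\ldots,S_{a-1})$.

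\begin{table}[h]
\centering
\begin{tabular}{|c|l|}\hline
notation & definition\\\hline\hline
$m,\ r,\ R$ & number of tasks, batch size, number of rounds\\\hline
$\theta_i,\ G$ & parameter of task $i$, and its prior\\\hline
$\alpha,\ \beta$ & fraction and reliability of the reliable workers\\\hline
$z,\ D$ & normalized batch size $r\beta^2$, and the distortion \eqref{eq:D}\\\hline
$\mathcal E_R,\ V_R$ & minimax error, and the value of the single-task problem\\\hline
\end{tabular}
\caption{Notations}
\end{table}

\section{Main Results under the Adaptive Scenario}\label{sec:main}

\subsection{Fundamental limit for every number of rounds}

\begin{theorem}\label{thm:lb}
For every $R\le\infty$, we have $\liminf_{r\to\infty}\liminf_{m\to\infty}\mathcal E_R(m,r)\ge V_R(G,D)$.
\end{theorem}

The adversary draws a chain for each task. In round $a$, it makes the crowd answer exactly as if the parameters were the $S_a$'s. If the squared distance between the true and false parameters on a batch is $rD$, then the two laws of the answers overlap in mass about $2Q(\beta\sqrt{rD}/2)=\alpha$. This is the most that \eqref{eq:rel} allows, and it explains \eqref{eq:D}.

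The difficulty is that $r$ is fixed while $m$ grows. A number of batches proportional to $m$ will exceed the distance by chance. Each one leaks information, which the requester can use to build more such batches. The proof in Section \ref{sec:pflb} shows that this does not cascade.

\subsection{Upper bound on the achievable error rate}

\begin{algorithm}[ht]
\caption{Adaptive Task Assignment and Inference}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE $r$, $\alpha$, $\beta$, number of rounds $R<\infty$, tolerance $\gamma$
\ENSURE labels $\{\hat t_i\}_{i\in[m]}$
\FOR{$a=1,\ldots,R$}
\STATE Group the tasks into cells by the value of $(S_{1,i},\ldots,S_{a-1,i})$.
\STATE Run Algorithm \ref{alg:inner} on every cell, to get estimates $\hat\theta_i$.
\STATE Let $S_{a,i}$ be the point nearest to $\hat\theta_i$ in a fixed finite $\gamma$-net of $[-1,1]$.
\ENDFOR
\STATE Group the tasks into cells by the value of $(S_{1,i},\ldots,S_{R,i})$.
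\STATE In each cell, draw $r$ tasks uniformly with replacement, and label each by the majority of $r$ trusted answers. Give the whole cell the more frequent label.\label{line:last}
\end{algorithmic}
\end{algorithm}

\subsubsection{The proposed approach: overview}
Algorithm \ref{alg:outer} puts tasks in the same batch only if they have the same history of estimates. The inner-loop guarantees mean squared error about $D$ within each cell. The estimates of a random task therefore form a chain, whatever the adversary does. The scheme uses neither prior. It also never retires a task, since a task that looks easy may be a hard one in disguise.

\subsubsection{Performance guarantee}

\begin{theorem}\label{thm:ub}
Fix $R<\infty$ and $\gamma>0$. There is a constant $K=K(\alpha,z,\gamma)$ such that the following holds for all large $r$ and all $m$. Algorithm \ref{alg:outer} uses budget at most $RKrm$, and its number of trusted answers is bounded independently of $m$. Against every $(\alpha,\beta)$-reliable crowd,
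\[
P_{\rm error}\;\le\;V_R(G,D+5\gamma)+2\,\E\big[e^{-r\lambda_i/2}\big]+r^{-1/2}.
\]
\end{theorem}

Theorem \ref{thm:main} follows from Theorems \ref{thm:lb} and \ref{thm:ub} by continuity; see Section \ref{sec:pfub}.

\section{The inner-loop and the minimax error under the non-adaptive scenario}\label{sec:inner}

The inner-loop estimates the parameters of a cell of $N$ tasks in one round. It keeps weights on all candidate vectors, and lets each worker's reply raise the weight of the truth as long as the current estimate is poor.

\medskip\noindent{\bf A score for one batch.}
Put $D'=D+\gamma/2$ and $\tau_1=\frac12\sqrt{zD'}$, so that $\tau_1>\tau$. Choose $\zeta>0$ so small that $\tau_0=\tau_1(1-6\zeta/D')>\tau$. For a candidate $x\in[-1,1]^r$, an estimate $y\in[-1,1]^r$ and a reply $A\in\{\pm1\}^r$, let $\xi=x-y$. We say that the reply \emph{favors} $x$ if
\[
\ip{A}{\xi}>\tau_1\|\xi\|\qquad\text{or}\qquad\ip{y}{\xi}<-\zeta r .
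\]
The score is
\begin{equation}\label{eq:score}
\phi(x,y,A)=\Big(\frac{\|\xi\|^2}{r}-D'\Big)_+\Big(\I\{A\text{ favors }x\}-\frac\alpha2\Big)\;\in[-2,4].
\end{equation}
The truth has a positive expected score when it is far from $y$. On the other hand, no reply gives a noticeably positive average score to a \emph{product} distribution with mean $y$. The trusted answers serve to make our weights behave like a product distribution.

\medskip\noindent{\bf Pinning.}
Let $\nu$ and $K$ be integers, and let $\Xi=\{-1,-1+2/\nu,\ldots,1\}$ be the set of possible averages of $\nu$ answers. Let $U$ denote a list of independent uniform elements of $[N]$, whose length is uniform on $\{0,\ldots,r^3-1\}$. For a distribution $\mu_j$ on $\Xi^N$ with full support, define
\[
y_j(U,x)=\E_{x'\sim\mu_j}\big[\,x'\;\big|\;x'_U=x_U\big].
\]
This vector depends on $x$ only through $x_U$.

\begin{algorithm}[ht]
\caption{Estimation in One Round}\label{alg:inner}
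\begin{algorithmic}[1]
\REQUIRE a cell of $N$ tasks, integers $\nu$ and $K$
\ENSURE estimates $\hat\theta\in[-1,1]^N$
\STATE If $N<r^3$, return the average of $\nu$ trusted answers on each task.
\STATE Set $n=KN$. Draw independent lists $T_1,\ldots,T_n$, each of $r$ independent uniform tasks, and collect the replies $A_1,\ldots,A_n\in\{\pm1\}^r$. A repeated task is asked once, and its answer is copied.
\STATE Let $\mu_1$ be uniform on $\Xi^N$.
\FOR{$j=1,\ldots,n$}
\STATE $s_j(x)\leftarrow\E_U\,\phi\big(x_{T_j},\,y_j(U,x)_{T_j},\,A_j\big)$ for all $x\in\Xi^N$
\STATE $\mu_{j+1}(x)\propto\mu_j(x)\exp\big(s_j(x)/\sqrt K\big)$
\ENDFOR
\STATE Draw $U$, and draw $J$ uniformly from $[n]$. For each task $i$ in $U$, let $X_i$ be the average of $\nu$ trusted answers. Return $\hat\theta=y_J(U,X)$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance guarantee}

\begin{theorem}\label{thm:inner}
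For every $\gamma>0$ there are $\nu$, $K$ and $r_0$, depending only on $(\alpha,z,\gamma)$, with the following property. For all $r\ge r_0$, all $N$, all $\theta\in[-1,1]^N$ and all $(\alpha,\beta)$-reliable crowds, Algorithm \ref{alg:inner} satisfies
\[
\E\|\hat\theta-\theta\|^2\;\le\;(D+\gamma)N .
\]
It uses at most $KrN$ answers from the crowd and at most $\nu r^3$ trusted answers.
\end{theorem}

The running time is exponential in $N$. However, the guarantee adds up over disjoint sets of tasks. We may therefore cut each large cell into pieces of size $\Theta(\log m)$. For fixed $r$ and $\gamma$, the time is then polynomial in $m$, and the number of trusted answers is $O(m/\log m)$. This number is still covered by Theorem \ref{thm:lb}.

\subsection{Fundamental limit under the non-adaptive scenario}

For one round, the value has a closed form.

\begin{propo}\label{pro:one}
Let $G$ be symmetric, and let $x(\cdot)$ be the quantile function of $|\theta|$. Then
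\[
V_1(G,D)=\frac12\max\Big\{u\in[0,1]\;:\;\int_0^u\Big(\frac{x(w)+x(u-w)}2\Big)^2dw\le D\Big\}.
\]
In particular, if $\lambda_{\min}>0$, then $V_1\sim D/(2\lambda_{\min})$ as $D\to0$.
\end{propo}

The adversary spends its whole allowance on the hardest tasks. For the uniform prior, $V_1=(D/2)^{1/3}$ when $D\le1/4$.

\section{The gain of adaptivity}\label{sec:gain}

A fully adaptive requester does not let the adversary move its allowance from easy tasks to hard ones. This brings in the harmonic mean.

\begin{propo}\label{pro:inf}
Let $G$ be symmetric. For every $D>0$,
\begin{equation}\label{eq:harm}
\frac14\,\E\Big[\frac{D}{D+\lambda_i}\Big]\;\le\;V_\infty(G,D)\;\le\;5\,\E\Big[\frac{D}{D+\lambda_i}\Big].
\end{equation}
If $\lambda>0$, then $V_\infty(G,D)/D\to\E\big[(\sqrt{\lambda_i}+\sqrt{\lambda_{\min}})^{-2}\big]$ as $D\to0$.
\end{propo}

For $\lambda_{\min}>0$, the limit of $V_1/V_\infty$ therefore lies between $\lambda/(2\lambda_{\min})$ and $2\lambda/\lambda_{\min}$. The ratio that Khetan and Oh found between budgets reappears as a ratio between errors. In the original Dawid-Skene model, the limit is exactly $2$. If $\lambda_{\min}=0<\lambda$, then $V_\infty\sim D/\lambda$.

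When very hard tasks are common, each round improves the exponent.

\begin{theorem}\label{thm:rounds}
Let $G$ be symmetric with $\P[|\theta|\le x]=x^\kappa$ on $[0,1]$, where $0<\kappa<2$. Define $c_0=c_1=1$ and $c_{k+1}=(2/\kappa)c_k+c_{k-1}$. As $D\to0$, with constants depending on $\kappa$ and $R$,
\[
V_R(G,D)=\Theta\Big(D^{\frac\kappa2\left(1-1/c_{R+1}\right)}\Big),\qquad V_\infty(G,D)=\Theta\big(D^{\kappa/2}\big).
\]
\end{theorem}

The uniform prior has $\kappa=1$, which gives the following rates.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
rounds $R$ & $1$ & $2$ & $3$ & $4$ & $\infty$\\\hline
minimax error & $z^{-1/3}$ & $z^{-3/7}$ & $z^{-8/17}$ & $z^{-20/41}$ & $z^{-1/2}$\\\hline
\end{tabular}
\end{center}
The recursion has order two, whereas the grids of batched bandits \cite{PRCS} obey a recursion of order one. The reason is that a hard task disguised as an easier one costs the requester two rounds: one to detect the disguise, and one to measure the task again.

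\section{Alternative scheme with the budget of a sincere crowd}\label{sec:budget}

Theorem \ref{thm:main} is a limit, and it does not track the budget as the target error decreases. If we give up the sharp constant, we can control both. It suffices here to assume
\begin{equation}\label{eq:sigma}
\E[\,h_jb_j^2\mid\mathcal H_j]\;\ge\;\sigma^2 .
\end{equation}
This follows from \eqref{eq:rel} with $\sigma^2=\alpha\beta^2$. Without an adversary, it is a lower bound on the collective quality used in \cite{KOS,KO}.

\begin{theorem}\label{thm:budget}
There is a universal constant $C$ with the following property. For all $m$, $r$ and $\sigma^2\in(0,1]$, there is an adaptive scheme with batches of size at most $r$ and at most $Cr^2$ trusted answers such that, for every $\theta$ and every crowd satisfying \eqref{eq:sigma},
\[
\sum_{i}\P[\hat t_i\ne t_i]\le C\sum_i\frac{1}{1+r\sigma^2\lambda_i},\qquad
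\E[\Gamma]\le Cr\sum_i\frac{\log(2+r\sigma^2\lambda_i)}{1+r\sigma^2\lambda_i}.
\]
\end{theorem}

For fixed $\alpha$ and symmetric $G$, the error is within a constant factor of $V_\infty$, by \eqref{eq:harm}. Now suppose that $\lambda>0$ and $\varepsilon\le1/2$, and take $r=\lceil C/(\varepsilon\lambda\sigma^2)\rceil$. Average over $G$, and apply Jensen's inequality to the concave function $y\log(2+1/y)$. This gives
\[
P_{\rm error}\le\varepsilon,\qquad\E[\Gamma]=O\Big(\frac{m}{\lambda\sigma^2}\log\frac1\varepsilon\Big),
\]
which is the budget of \cite{KO}.

\section{Proofs}\label{sec:proofs}

\subsection{Continuity of the value}

\begin{lemma}\label{lem:cont}
For $R<\infty$, the function $V_R(G,\cdot)$ is continuous on $(0,\infty)$. The function $V_\infty(G,\cdot)$ is left-continuous. Moreover, $V_R(G,D)$ decreases to $V_\infty(G,D)$ as $R\to\infty$.
\end{lemma}

\begin{proof}
All these functions are nondecreasing in $D$. Take a $D$-chain and $p\in(0,1)$. In each round toss an independent coin with success probability $p$, and from the first success on, replace $S_a$ by $\theta$. Condition on the earlier coins, on the original $S_{<a}$, and on $\theta$ if a success has occurred. The distortion in round $a$ is then at most $(1-p)D$. By the tower property, the new sequence is a $(1-p)D$-chain. Hence $V_R(G,(1-p)D)\ge(1-p)^RV_R(G,D)$, which gives continuity.

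Next, $V_\infty$ is also the supremum of $e(W)$ over all $W$ with $\Var(\theta\mid W)\le D$. Indeed, every feasible $S$ is such a $W$. Conversely, $S=\E[\theta\mid W]$ is feasible and has $e(S)\ge e(W)$.

Take such a $W$, with conditional mean $\bar\theta$ and conditional variance $v$. When $v>0$, one of the events $\{\theta\ge\bar\theta+\sqrt v\}$ and $\{\theta\le\bar\theta-\sqrt v\}$ has positive conditional probability. Choose one that does, and on it disclose $\theta$ with probability $p$. Given that nothing is disclosed, the second moment about $\bar\theta$ is at most $v$, and the mean is no longer $\bar\theta$. So all conditional variances are now strictly below $D$, and the Bayes error has dropped by at most $p$. Now disclose $\theta$ also when the conditional variance exceeds $D_0$. The probability of this tends to zero as $D_0\uparrow D$. This proves left-continuity.

Dropping the last term of a chain shows that $V_{R+1}\le V_R$, and constant chains show that $V_R\ge V_\infty$. For a $D$-chain let $v_a=\Var(\theta\mid S_1,\ldots,S_a)$. Then $\E[v_{a+1}\mid S_1,\ldots,S_a]\le\min\{v_a,D\}$, so $\sum_{a=0}^{R-1}\E(v_a-D)_+\le v_0\le1$. Take a nearly optimal chain, and consider the posterior of $\theta$ at the time $a$ that gives the smallest term. It is a random probability measure $\pi_R$ with
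\[
\E\pi_R=G,\qquad\E(\Var\,\pi_R-D)_+\le\frac1R,\qquad\E\min\{\pi_R[0,1],\pi_R[-1,0]\}\ge V_R-\frac1R .
\]
By compactness, a subsequence converges in law to a random measure $\pi$, with $\E\pi=G$. The variance is weakly continuous, so $\Var\,\pi\le D$ almost surely. The minimum above is upper semicontinuous, so its expectation under $\pi$ is at least $\lim_RV_R$. Since $G(\{0\})=0$, this expectation equals $e(W)$ when $W=\pi$ and $\theta$ is drawn from $\pi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lb}}\label{sec:pflb}

Fix $D_0<D_1<D$ and a $D_0$-chain with Bayes error $e_0$. If $R=\infty$, take $S_a=S$ for all $a$, where $S$ is feasible for $V_\infty(G,D_0)$; then \eqref{eq:chain} holds with $D_0$ for every $a$. By Lemma \ref{lem:cont}, it suffices to prove the lower bound $e_0$.

\medskip\noindent{\bf Overlap on one batch.}
Let $P_x$ be the law of independent signs $A_i$ with means $\beta x_i$. We claim that, for large $r$ and all vectors $x,y$ with at most $r$ entries in $[-1,1]$,
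\begin{equation}\label{eq:tv}
\|x-y\|^2\le rD_1\quad\Longrightarrow\quad d_{\rm TV}(P_x,P_y)\le1-\alpha .
\end{equation}
The log-likelihood ratio is $\Lambda=\sum_i\log(1+w_i)$, where $w_i=\beta(x_i-y_i)A_i/(1+\beta y_iA_i)$. Under $P_y$, the $w_i$ are independent and centered. They are uniformly $O(\beta)$, and have variances $\beta^2(x_i-y_i)^2/(1-\beta^2y_i^2)$. Consider any sequence with $r\to\infty$ and $\beta^2\|x-y\|^2\to s^2\le zD_1$. By the central limit theorem, $\Lambda$ converges in law to $\mathcal N(-s^2/2,s^2)$. Therefore
\[
1-d_{\rm TV}(P_x,P_y)=\E_{P_y}\min\{1,e^\Lambda\}\;\to\;2Q(s/2)\;>\;2Q(\tau)=\alpha .
\]
Passing to subsequences proves \eqref{eq:tv}.

\medskip\noindent{\bf The adversary.}
All workers have $b_j=\beta$. Independently for each task, the adversary draws $(S_{a,i})_a$ from the conditional law of the chain given $\theta_i$. It keeps a set of \emph{exposed} tasks, initially empty. A task is exposed when a trusted answer on it is requested. In round $a$, put $\vartheta_i=\theta_i$ for exposed tasks, and $\vartheta_i=S_{a,i}$ for the others.

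A batch $T$ \emph{overflows} if $\|\theta_T-\vartheta_T\|^2>rD_1$. In that case, the adversary exposes all of $T$ and passes on the sincere answers. Otherwise, it uses a maximal coupling of $P_{\theta_T}$ and $P_{\vartheta_T}$ to produce a reply with law $P_{\vartheta_T}$. By \eqref{eq:tv}, this crowd is $(\alpha,\beta)$-reliable.

In both cases the reply has law $P_{\vartheta_T}$, for the updated $\vartheta$. Hence, without changing the joint law of the tasks and the transcript, we may generate all replies and trusted answers from $\vartheta$ and a table of independent uniform variables. Let $\omega$ denote this table together with the requester's coins.

\medskip\noindent{\bf Forced processes.}
Ignoring empty batches, there are at most $n=\lfloor\ell_rm\rfloor$ steps. For a fixed $J\subseteq[n]$, \emph{process $J$} uses the same task variables and the same $\omega$. It differs only in that batch $j$ is exposed exactly when $j\in J$, whether or not it overflows. If $J$ is the set of the first $k$ true overflows, then the true process agrees with process $J$ up to step $\max J$. If $J$ is the set of all true overflows, then they agree throughout.

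A forced process leaks nothing about unexposed tasks beyond their chains. To be precise, condition on $\omega$ and on $S_{<a,i}$ for all $i$. Until round $a$ starts, process $J$ exposes tasks one after another, and each choice is determined by the variables of the tasks already exposed. Condition on those variables too. The unexposed tasks are then still independent, each with its conditional law given its own $S_{<a,i}$.

\medskip\noindent{\bf There are few overflows.}
Under this conditioning, the batches of round $a$ are determined. For the steps $j\in J$ in this round, the parts of $T_j$ that are unexposed before step $j$ are also determined, and they are disjoint. Each term $(\theta_i-S_{a,i})^2$ lies in $[0,4]$ and has conditional mean at most $D_0$. By Hoeffding's inequality, these batches overflow independently, each with probability at most
\[
p_r=\exp\big(-r(D_1-D_0)^2/8\big).
\]
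Overflows at the steps of $J$ in earlier rounds are determined by the conditioning. So, in process $J$, the probability that all steps of $J$ occur and overflow is at most $p_r^{|J|}$.

Put $k=\lceil m/r^2\rceil$. Since $\log\ell_r=o(r)$, for large $r$ we get
\[
\P[\text{at least $k$ true overflows}]\le\binom nkp_r^k\le(e\,\ell_rr^2p_r)^k\le e^{-k}.
\]

\medskip\noindent{\bf There are many errors.}
Fix $J$ with $|J|<k$. Process $J$ exposes at most $kr+g_m$ tasks. Condition on $\omega$, on all the chains, and on the variables of the exposed tasks. The output is then determined. As before, the unexposed tasks are independent. Each is mislabeled with probability at least $e_i$, its conditional Bayes error given its own chain. By Hoeffding's inequality, the number of errors is at least
\[
\sum_{i=1}^m e_i-kr-g_m-m/\sqrt r,
\]
except with probability $e^{-2m/r}$.

For large $r$, there are at most $(e\,\ell_rr^2)^k\le e^{rk}\le e^{m/r+r}$ such sets $J$. With probability tending to one as $m\to\infty$, the bound therefore holds for all of them, and hence for the true process. The $e_i$ are i.i.d.\ with mean $e_0$. All estimates are uniform over schemes, so $\liminf_m\mathcal E_R(m,r)\ge e_0-1/r-1/\sqrt r$. \qed

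\subsection{Proof of Theorem \ref{thm:inner}}

We use the following tail bound. Let $Y_1,Y_2,\ldots$ be finitely many independent centered variables, bounded by $4$, with total variance at most $s^2$. Then
\begin{equation}\label{eq:be}
\P\Big[\sum_kY_k\ge\tau_0s\Big]\le Q(\tau_0)+\frac4{\sqrt s}+\frac1{\tau_0^2s}.
\end{equation}
This follows from Chebyshev's inequality if the total variance is at most $s$, and from the Berry-Esseen theorem otherwise. Since $\tau_0>\tau$, the number $c=\frac12\big(\frac\alpha2-Q(\tau_0)\big)$ lies in $(0,1/4)$.

\begin{lemma}\label{lem:score}
For all large $r$, the following hold.
\begin{itemize}
\item[(a)] If $x$ has independent coordinates and mean $y$, then $\E\,\phi(x,y,A)\le2/\sqrt r$ for every fixed $A$.
\item[(b)] Fix $x$ and $y$, and a batch $T$ of $r$ distinct tasks with $\|\theta_T-x\|^2\le\zeta^2r$. If $A$ is the reply of an $(\alpha,\beta)$-reliable crowd, then $\E\,\phi(x,y,A)\ge c\,(\|x-y\|^2/r-D')_+$.
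\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $v=\E\|\xi\|^2/r$. The variance of $\|\xi\|^2/r$ is at most $4/r$. Replacing the first factor of \eqref{eq:score} by $(v-D')_+$ thus changes the expectation by at most $2/\sqrt r$. It remains to show that, when $v>D'$, the reply favors $x$ with probability at most $\alpha/2$.

Since $\tau_0<\tau_1$, Chebyshev's inequality shows that the events $\{\tau_1\|\xi\|<\tau_0\sqrt{rv}\}$ and $\{\ip y\xi<-\zeta r\}$ have probability $O(1/r)$. Outside them, $x$ is favored only if $\ip A\xi>\tau_0\sqrt{rv}$. This sum is centered, and has variance $rv$ for every $A\in\{\pm1\}^r$. By \eqref{eq:be}, the total probability is at most $Q(\tau_0)+o(1)\le\alpha/2$, uniformly.

(b) We may assume that $\|\xi\|^2>rD'$. We may also assume that $\ip y\xi\ge-\zeta r$, since otherwise every reply favors $x$. As $\|\xi\|\le2\sqrt r$,
\[
\ip{\theta_T}\xi=\|\xi\|^2+\ip y\xi+\ip{\theta_T-x}\xi\ge\|\xi\|^2-3\zeta r\ge(1-3\zeta/D')\|\xi\|^2 .
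\]
Also $\beta\|\xi\|\ge\sqrt{zD'}=2\tau_1$. For a worker with reliability $b\ge\beta$, the sincere statistic $\ip{A^0}\xi$ therefore has mean at least
\[
2\tau_1(1-3\zeta/D')\|\xi\|=(\tau_1+\tau_0)\|\xi\|,
\]
and variance at most $\|\xi\|^2$. By \eqref{eq:be}, it fails to exceed $\tau_1\|\xi\|$ with probability at most $Q(\tau_0)+o(1)$. By \eqref{eq:rel}, the reply favors $x$ with probability at least $\alpha-Q(\tau_0)-o(1)\ge\alpha/2+c$.
\end{proof}

The next lemma is the pinning lemma of \cite{Mon,RT}. We include its proof.

\begin{lemma}\label{lem:pin}
Let $x$ have any law on $\Xi^N$. Let $U$ be as in Section \ref{sec:inner}, and let $T$ be an independent list of $r$ independent uniform indices. Let $d(T,U,x_U)$ be the total variation distance between the law of $x_T$ given $x_U$ and the product of its $r$ marginals. Then $\E\,d\le\frac12\sqrt{\log|\Xi|/r}$.
\end{lemma}

\begin{proof}
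For independent uniform indices $u_1,u_2,\ldots$, consider the entropies
\[
H_l=H\big(x_{u_{l+1}}\mid u_1,\ldots,u_{l+1},\,x_{u_1},\ldots,x_{u_l}\big)\in[0,\log|\Xi|].
\]
Suppose that $U$ has length $l$. By the chain rule, the expected Kullback-Leibler divergence of the joint law from the product is $\sum_{k=0}^{r-1}(H_l-H_{l+k})$. The sum of $H_l-H_{l+k}$ over $l<r^3$ telescopes to at most $k\log|\Xi|$. So the average divergence is at most $\log|\Xi|/(2r)$. Now apply Pinsker's and Jensen's inequalities.
\end{proof}

We turn to the theorem. If $N<r^3$, the mean squared error is at most $1/\nu$, so assume $N\ge r^3$. For the analysis, generate $X_i$ for every task in advance, hidden from the adversary. Then $X\in\Xi^N$ and $\E(X_i-\theta_i)^2\le1/\nu$.

\medskip\noindent{\bf The average candidate scores little.}
Draw $x\sim\mu_j$, and condition on $(U,x_U)$. The conditional mean of $x$ is $y_j(U,x)$. Replace the conditional law of $x_{T_j}$ by the product of its marginals, and apply Lemma \ref{lem:score}(a). Whatever the reply $A_j$ is,
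\[
\sum_x\mu_j(x)s_j(x)\le\frac2{\sqrt r}+8\,\E_{U,\,x\sim\mu_j}\,d(T_j,U,x_U).
\]
The list $T_j$ is independent of $\mu_j$, because it is not disclosed before step $j$. Lemma \ref{lem:pin} gives
\begin{equation}\label{eq:avg}
\E\sum_x\mu_j(x)s_j(x)\le\frac{2+4\sqrt{\log|\Xi|}}{\sqrt r}.
\end{equation}

\medskip\noindent{\bf The candidate $X$ scores well when the estimate is poor.}
The list $T_j$ has a repetition with probability at most $1/r$. By Markov's inequality, $\|\theta_{T_j}-X_{T_j}\|^2>\zeta^2r$ with probability at most $1/(\nu\zeta^2)$. Outside these two events, Lemma \ref{lem:score}(b) applies conditionally on $\mathcal H_j$, $X$ and $U$. On them, we use $\phi\ge-2$. Averaging over $T_j$ gives
\begin{equation}\label{eq:truth}
\E\,s_j(X)\ge c\Big(\frac{\E\|X-y_j(U,X)\|^2}N-D'\Big)-\frac4r-\frac4{\nu\zeta^2}.
\end{equation}

\medskip\noindent{\bf Comparing the two.}
Put $\eta=K^{-1/2}$. By Hoeffding's lemma,
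\[
\log\sum_x\mu_j(x)e^{\eta s_j(x)}\le\eta\sum_x\mu_j(x)s_j(x)+8\eta^2 .
\]
Since $\mu_1(X)=|\Xi|^{-N}$ and $\mu_{n+1}(X)\le1$, summing over the $n=KN$ steps yields
\[
\frac1n\sum_js_j(X)\le\frac1n\sum_j\sum_x\mu_j(x)s_j(x)+\frac{\log|\Xi|+8}{\sqrt K}.
\]
Combine this with \eqref{eq:avg} and \eqref{eq:truth}, and use $(\hat\theta_i-\theta_i)^2\le(\hat\theta_i-X_i)^2+4|X_i-\theta_i|$. We obtain
\[
\frac{\E\|\hat\theta-\theta\|^2}N\le D'+\frac4{\sqrt\nu}+\frac1c\bigg(\frac4{\nu\zeta^2}+\frac{\log|\Xi|+8}{\sqrt K}+\frac4r+\frac{2+4\sqrt{\log|\Xi|}}{\sqrt r}\bigg).
\]
Choose $\nu$, then $K$, and then $r_0$ large enough that the right side is at most $D+\gamma$. \qed

\subsection{Proofs of Theorems \ref{thm:ub} and \ref{thm:main}}\label{sec:pfub}

The number of cells is bounded in terms of $\gamma$ and $R$. The bounds on the budget and on the trusted answers thus follow from Theorem \ref{thm:inner}.

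Let $I$ be an independent uniform task, so that $\theta_I\sim G$. Let $C_s$ be the cell with history $s$ at the start of round $a$. Apply Theorem \ref{thm:inner} conditionally on $\theta$ and the past. Rounding adds at most $4\gamma$ to each squared error, so
\begin{align*}
\E\big[(\theta_I-S_{a,I})^2\,\I\{S_{<a,I}=s\}\big]&=\frac1m\E\sum_{i\in C_s}(\theta_i-S_{a,i})^2\\
&\le(D+5\gamma)\frac{\E|C_s|}m=(D+5\gamma)\,\P[S_{<a,I}=s].
\end{align*}
Thus $(S_{a,I})_{a\le R}$ is a $(D+5\gamma)$-chain. Some fixed labeling of the final cells therefore has error at most $V_R(G,D+5\gamma)$. Giving each cell its majority true label does at least as well.

In a final cell $C$, let $p$ be the fraction of positive tasks, and let $\hat p$ be the fraction of positive labels in line \ref{line:last}. Using $\hat p$ in place of $p$ raises the error rate in $C$ by at most $2|\hat p-p|$. The bias of $\hat p$ is at most $|C|^{-1}\sum_{i\in C}e^{-r\lambda_i/2}$, and its standard deviation is at most $1/(2\sqrt r)$. Summing over cells proves Theorem \ref{thm:ub}.

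By \eqref{eq:scaling}, this scheme is admissible when $r$ and then $m$ are large. Let $r\to\infty$, using $G(\{0\})=0$, and then let $\gamma\to0$, using Lemma \ref{lem:cont}. This gives the upper bound in Theorem \ref{thm:main} for finite $R$. For $R=\infty$, use $\mathcal E_\infty\le\mathcal E_R$ and $V_R\downarrow V_\infty$. The lower bound is Theorem \ref{thm:lb}. \qed

\subsection{Proof of Proposition \ref{pro:one}}

The Bayes error $e(S)$ is the mass of the common part of the measures $\P[S\in\cdot\,,\theta>0]$ and $\P[S\in\cdot\,,\theta<0]$. Call this mass $u/2$. Gluing along the common part pairs mass $u/2$ of positive values $x$ with mass $u/2$ of negative values $-x'$, where both members of a pair show the same value $s$. A pair costs
\[
(x-s)^2+(x'+s)^2\ge(x+x')^2/2 .
\]
Conversely, any pairing is realized at this cost if pairs show their midpoint and all other tasks show the truth.

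For given marginals, the rearrangement inequality shows that the total cost is smallest when $x$ and $x'$ are paired in opposite order. The cost is increasing in both, so it is best to use the smallest values on each side. The least cost of mass $u/2$ is thus $\frac14\int_0^u(x(w)+x(u-w))^2dw$. This proves the formula. The asymptotics follow because $x(w)\to\sqrt{\lambda_{\min}}$ as $w\to0$. \qed

\subsection{Proof of Proposition \ref{pro:inf}}

Let $S=-\theta$ with probability $D/(4(D+\theta^2))$, and $S=\theta$ otherwise. By symmetry, this is also the probability of a flip given $S$. So $S$ is feasible, and the lower bound in \eqref{eq:harm} follows.

Write $x_0=\sqrt{\lambda_{\min}}$, and take any feasible $S$. By Markov's inequality, the rule $\sign(S)$ has conditional error at most $\min\{1,D/(|S|+x_0)^2\}$. Also $\E[\theta^2\mid S]\le(|S|+\sqrt D)^2$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
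\E\Big[\frac D{D+\theta^2}\,\Big|\,S\Big]\ge\frac D{D+(|S|+\sqrt D)^2}\ge\frac15\min\Big\{1,\frac D{S^2}\Big\}.
\end{equation}
This proves the upper bound in \eqref{eq:harm}.

Now let $\lambda>0$ and $D\to0$. Then $S-\theta\to0$ in probability. Hence the variables $\min\{1/D,(|S|+x_0)^{-2}\}$ converge in law to $(|\theta|+x_0)^{-2}$. By \eqref{eq:jensen}, they are at most $5\,\E[\theta^{-2}\mid S]$, so they are uniformly integrable. Therefore $\limsup V_\infty/D\le\E(|\theta|+x_0)^{-2}$.

For the reverse inequality, fix $\gamma\in(0,1)$, and put
\[
H=\{|\theta|\le x_0+\gamma\},\qquad w(s)=\frac{(1-\gamma)D}{(|s|+x_0+\gamma)^2},\qquad\bar w=\int w\,dG .
\]
For small $D$, we have $\bar w\le\gamma\,G(H)$ and $w\le1-\gamma$. A task in $H$ lies with probability $\bar w/G(H)$. It then shows a value of the opposite sign, drawn with law proportional to $w\,dG$. All other tasks show the truth. With respect to $G$, the lies have density $w(s)$ at $S=s$, and the truths have density at least $1-\gamma$. The conditional distortion is thus at most $D$, and the Bayes error is $\bar w$. Divide by $D$, and let $D\to0$ and then $\gamma\to0$. \qed

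\subsection{Proof of Theorem \ref{thm:rounds}}

The claim on $V_\infty$ follows from \eqref{eq:harm}. Let $D<1$, and for $0\le a\le R+1$ put $y_a=D^{(1-c_{R+1-a}/c_{R+1})/2}$. Then $1=y_0>y_1>\cdots>y_R=y_{R+1}\ge\sqrt D$. The recursion for $c_k$ gives
\begin{equation}\label{eq:y}
y_{a+1}^\kappa\,y_a^2=D\,y_{a-1}^\kappa,\qquad1\le a\le R .
\end{equation}
We must show that $V_R=\Theta(y_R^\kappa)$.

\medskip\noindent{\bf Lower bound.}
Let $H_a=\{|\theta|\le y_a\}$. Outside $H_{a+1}$, set $S_a=\theta$. On $H_{a+1}$, for $a<R$, let $S_a$ be a fresh draw from $G$ conditioned on $\{y_{a+1}<|\cdot|\le y_a\}$. On $H_{R+1}=H_R$, set $S_R=0$. Given $H_R$, the sequence is independent of $\theta$. Its Bayes error is therefore at least $y_R^\kappa/2$.

Given $H_{a-1}$, the vector $S_{<a}$ is independent of the event $H_{a+1}$. Indeed, $S_1,\ldots,S_{a-2}$ are then fresh draws. Moreover, $S_{a-1}$ is a fresh draw on $H_a$, and has that same law on $H_{a-1}\setminus H_a$. Hence
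\[
\P[H_{a+1}\mid S_{<a}]\le\P[H_{a+1}\mid H_{a-1}]=y_{a+1}^\kappa/y_{a-1}^\kappa .
\]
Since $|\theta-S_a|\le2y_a\,\I\{H_{a+1}\}$, equation \eqref{eq:y} shows that this is a $4D$-chain. So $V_R(G,4D)\ge y_R^\kappa/2$, and rescaling $D$ gives the bound.

\medskip\noindent{\bf Upper bound.}
Take any $D$-chain. We define events $M_a$, on which the task is open, and $B_a$, on which it is on probation. Let $M_0$ be the whole space, let $B_0=\emptyset$, and put
\begin{align*}
B_a&=M_{a-1}\cap\{|S_a|>y_a\},\\
M_a&=(M_{a-1}\setminus B_a)\cup\big(B_{a-1}\cap\{|S_a-S_{a-1}|>|S_{a-1}|/2\}\big).
\end{align*}
On $B_{a-1}\setminus M_a$ we output $\sign(S_{a-1})$. On $B_R$ we output $\sign(S_R)$. What remains is $M_R$, where the output is arbitrary. Define $E_0=E_1'=\emptyset$ and
\[
E_a=M_{a-1}\cap\{|S_a-\theta|>y_a/4\},\qquad E'_a=B_{a-1}\cap\{|S_a-\theta|>|S_{a-1}|/4\}.
\]
The output can be wrong only on $M_R\cup E_R\cup\bigcup_aE'_a$. Also,
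\begin{equation}\label{eq:open}
M_a\subseteq\{|\theta|\le5y_a/4\}\cup E_a\cup E_{a-1}\cup E'_a .
\end{equation}
We show by induction on $a$ that
\[
\P[E_a]=O(y_{a+1}^\kappa),\qquad\P[E'_a]=O(D^{\kappa/2}),\qquad\P[M_a]=O(y_a^\kappa).
\]
The events $M_{a-1}$ and $B_{a-1}$ are determined by $S_{<a}$. So \eqref{eq:chain} and \eqref{eq:y} give
\[
\P[E_a]\le16D\,\P[M_{a-1}]/y_a^2=O(y_{a+1}^\kappa).
\]
On $B_{a-1}\setminus E_{a-1}$ we have $|S_{a-1}|\ge\max\{y_{a-1},4|\theta|/5\}$. Hence
\[
\P[E'_a]\le16D\,\E\Big[\frac{\I\{B_{a-1}\}}{S_{a-1}^2}\Big]\le16D\Big(\frac{\P[E_{a-1}]}{y_{a-1}^2}+O(y_{a-1}^{\kappa-2})\Big)=O(Dy_{a-1}^{\kappa-2}).
\]
This is $O(D^{\kappa/2})$, because $\kappa<2$ and $y_{a-1}\ge\sqrt D$. The bound on $\P[M_a]$ now follows from \eqref{eq:open}. Since $y_{R+1}=y_R\ge\sqrt D$, the error is $O(y_R^\kappa)$. \qed

\subsection{Proof of Theorem \ref{thm:budget}}

We use a different inner-loop. It fills in the sparse matrix of answers, and then learns worker weights from the trusted answers.

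\begin{lemma}\label{lem:stage}
Let $0<x\le1/4$ and $0<\delta\le1$. Put $\rho=\lceil1/(\sigma^2x^2\delta)\rceil$ and $L=\log(e/\delta)$. There is a procedure for any set of $N$ tasks that uses batches of size at most $2\rho$, expected budget at most $2NL/(\sigma^2x^2)$, and at most $2\rho L/x^2$ trusted answers. Under \eqref{eq:sigma}, the expected number of tasks with $|\hat\theta_i-\theta_i|>500x$ is at most $7\delta N$.
\end{lemma}

\begin{proof}
Let $y$ be the average of $\lceil L/x^2\rceil$ trusted answers on task $i$. By Hoeffding's inequality,
\begin{equation}\label{eq:gold}
\P[|y-\theta_i|>2x]\le\delta,\qquad\E(|y-\theta_i|-2x)_+\le x\delta .
\end{equation}
If $N\le\rho$, we use these averages. Otherwise, put
\[
p=\rho/N,\qquad n=\lceil L/(p\sigma^2x^2)\rceil,\qquad k=\lceil\delta N\rceil\le2\delta N,\qquad v=pk\sigma^2n .
\]
Then $x^2v\ge\max\{kL,n\}$. Draw an $N\times n$ matrix $E$ of independent Bernoulli$(p)$ entries, and use its columns as batches. Skip any column with more than $2\rho$ ones, and set $h_j=0$ for it. Let $A$ be the matrix of answers, with zeros where there is no answer.

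Let $\mathcal U=\{u\in[-1,1]^n:\|u\|^2\le\sigma^2n\}$. Define $\|Z\|_\circ=\max s^\top Zu$, where $u$ ranges over $\mathcal U$, and $s$ ranges over the vectors in $\{0,\pm1\}^N$ with $k$ nonzero entries.

\medskip\noindent\emph{Noise.}
Suppose that $Z$ has independent centered entries, with $|Z_{ij}|\le2$ and $\E Z_{ij}^2\le p$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\E\exp(\frac x2s^\top Zu)\le e^{x^2v/4}$. There are at most $e^{2kL}$ vectors $s$. The symmetric convex body $\mathcal U$ has a $\frac12$-net in its own norm with at most $5^n$ points, and restricting $u$ to this net at most halves the maximum. Thus
\begin{equation}\label{eq:noise}
\E\exp\big(\tfrac x4\|Z\|_\circ\big)\le e^{2kL}\,5^n\,e^{x^2v/4}\le e^{4x^2v}.
\end{equation}
Generate reliabilities and sincere answers for all pairs $(i,j)$, and put $Z^0_{ij}=E_{ij}A^0_{ij}-p\theta_ib_j$. Conditionally on $b$, inequality \eqref{eq:noise} gives $\|Z^0\|_\circ\le20xv$, except with probability $e^{-x^2v}$.

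\medskip\noindent\emph{Completion.}
The procedure computes $B\in[-1,1]^{N\times n}$ that minimizes $\|A-pB\|_\circ$. We bound the minimum by duality, as in the dense model theorem \cite{Gowers,RTTV}. Let $\mathcal K$ be the convex hull of the matrices $su^\top$. By the minimax theorem,
\[
\|A-pB\|_\circ=\max_{Y\in\mathcal K}\sum_{i,j}\big(A_{ij}Y_{ij}-p|Y_{ij}|\big)\le\Delta:=\max_{Y\in\mathcal K}\sum_{i,j}(E_{ij}-p)|Y_{ij}| .
\]
The variable $\Delta$ does not depend on the adversary. We use the contraction principle \cite[proof of Theorem 4.12]{LT}. For independent uniform signs $\epsilon_i$, a bounded set of vectors $t$ and a convex increasing function $\Psi$, it states that $\E\Psi(\sup_t\sum_i\epsilon_i|t_i|)\le\E\Psi(\sup_t\sum_i\epsilon_it_i)$. Symmetrization, contraction and \eqref{eq:noise} give
\[
\E e^{x\Delta/8}\le\E\exp\Big(\frac x4\max_{Y\in\mathcal K}\sum_{i,j}\epsilon_{ij}E_{ij}|Y_{ij}|\Big)\le\E\exp\Big(\frac x4\big\|(\epsilon_{ij}E_{ij})\big\|_\circ\Big)\le e^{4x^2v}.
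\]
So $\Delta\le40xv$, except with probability $e^{-x^2v}$.

\medskip\noindent\emph{Good weights exist.}
Each column is skipped with probability at most $1/2$. By \eqref{eq:sigma} and the Chernoff bound for adapted variables, $q=\sum_jh_jb_j^2$ is at least $\sigma^2n/4$, except with probability $e^{-\sigma^2n/16}$. The three failure probabilities add up to at most $3e^{-L}\le2\delta$. Assume from now on that none of the failures occurs.

Put $u_j=h_jb_j\sigma^2n/(4q)$. Then $u\in\mathcal U$ and $\|u\|^2\le\sigma^2n/4$. Moreover, $Au=(p\sigma^2n/4)\,\theta+Z^0u$. Let $f_i$ be row $i$ of $B/\sqrt n$, so that $\|f_i\|\le1$. Let $w^*=4u/(\sigma^2\sqrt n)$, so that $\|w^*\|^2\le4/\sigma^2$. The $k$ largest of the numbers $|\ip{w^*}{f_i}-\theta_i|$ sum to at most $4\cdot60xv/(p\sigma^2n)=240xk$. Hence
\begin{equation}\label{eq:excess}
\sum_i\big(|\ip{w^*}{f_i}-\theta_i|-240x\big)_+\le480x\delta N .
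\end{equation}

\medskip\noindent\emph{Learning the weights.}
Now draw independent uniform tasks $i_1,\ldots,i_\rho$, with trusted averages $y_1,\ldots,y_\rho$. Run the perceptron algorithm from $w_1=0$ with $\eta=242x$. That is, whenever $d_t=y_t-\ip{w_t}{f_{i_t}}$ satisfies $|d_t|>2\eta$, add $\eta\,\sign(d_t)f_{i_t}$ to the weights. Put $d_t^*=y_t-\ip{w^*}{f_{i_t}}$. Each update lowers $\|w_t-w^*\|^2$ by at least
\[
2\eta(|d_t|-|d_t^*|)-\eta^2\ge\eta^2-2\eta(|d_t^*|-\eta)_+ .
\]
By \eqref{eq:gold} and \eqref{eq:excess}, the expected number of updates is at most $4/(\sigma^2\eta^2)+962x\delta\rho/\eta\le4\delta\rho$.

Output $\hat\theta_i=\ip{w_t}{f_i}$ for a uniform $t\in[\rho]$. The pair $(i_t,y_t)$ is independent of $w_t$. So the expected fraction of tasks with $|\hat\theta_i-\theta_i|>2\eta+2x$ is at most $4\delta+\delta$. Adding the failure probability proves the lemma.
\end{proof}

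As in \cite{KO}, we now remove tasks from the easiest to the hardest. Put $y_a=2^{-a}$, $x_a=y_a/500$ and $\delta_a=4/(r\sigma^2x_a^2)$. Let $a^*$ be the last $a\ge1$ with $\delta_a\le1/56$. If there is none, then $r\sigma^2=O(1)$, and guessing satisfies the theorem. Otherwise, for $a=1,\ldots,a^*$, apply Lemma \ref{lem:stage} with $(x_a,\delta_a)$ to the remaining tasks. Its batches have size at most $2\lceil r/4\rceil\le r$. Remove each task with $|\hat\theta_i|>y_a$, and give it the label $\sign(\hat\theta_i)$. Guess the labels that remain at the end.

Let $N_a$ be the expected number of tasks that remain after $a-1$ rounds, and let $m_a=\#\{i:|\theta_i|\le4y_a\}$. A task that is estimated within $y_a$ is not mislabeled in round $a$, and it remains only if $|\theta_i|\le2y_a$. Hence $N_1=m_1$ and $N_{a+1}\le m_{a+1}+N_a/8$. Moreover,
\[
\sum_i\P[\hat t_i\ne t_i]\le56\sum_{a\le a^*+1}\delta_aN_a,\qquad\E[\Gamma]\le\frac r2\sum_{a\le a^*+1}\delta_a\log(e/\delta_a)N_a .
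\]
In both sums, the weights grow by a factor of at most $4$ per step. By the recursion, we may replace $N_a$ by $2m_a$. Task $i$ is counted in $m_a$, for $a\le a^*+1$, only if $\delta_a\le\min\{1,O(1/(r\sigma^2\lambda_i))\}$. Summing over $a$ for each task gives both bounds. The number of trusted answers is $O\big(r^2\sigma^2\sum_{a\le a^*}\delta_a\log(e/\delta_a)\big)=O(r^2)$. \qed

\section{Discussion}\label{sec:disc}

With a sincere crowd, adaptivity moves budget toward the hard tasks. With colluding workers, it also stops the adversary from concentrating its lies on them. Theorem \ref{thm:main} measures this second effect exactly: each round adds one conditioning to a single quadratic constraint.

The result has three limitations. First, the exact formula holds for weak workers and a budget with $\ell_r\beta^2\to\infty$. When $\ell_r\beta^2$ is bounded, sampling noise and corruption act together, and we have only the bounds of Theorem \ref{thm:budget}. Second, the lower bound uses an adversary that sees a worker's sincere answers before deciding whether to replace them, and a crowd whose workers all have reliability $\beta$. Our upper bounds also cover dishonest workers who are chosen in advance, and heterogeneous crowds, but the floor for those may be lower. Third, the schemes establish fundamental limits and are not practical as they stand. It remains open whether the constant $D$ can be attained in time polynomial in both $m$ and $r$.

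\end{document}
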